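# Convergence of interval value iteration for bounded-parameter Markov decision processes using a maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reachability analysis of Bounded-parameter Markov Decision Processes (BMDPs) relies on the convergence of undiscounted interval value iteration, which is the main theorem of Wu and Koutsoukos (2008). This note derives the convergence of both bounds from one finite maximum principle. The proof uses no discounting, end components, proper policies or results on games. We also show that the printed theorem needs a correction: if ties between actions are recomputed from each upper iterate, the lower iterates can oscillate forever. With the action selection held fixed, as it is in the original argument, we prove the theorem for all non-negative BMDPs and show that one stationary policy attains both limits.

*Keywords:* Reachability analysis; Markov decision processes; Interval value iteration; Maximum principle

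## 1. Introduction

The transition probabilities of a stochastic system are often known only up to intervals. BMDPs, introduced by Givan, Leach and Dean [1], model such systems and assign an interval of values to every policy. Reachability probabilities are undiscounted total rewards, so the usual contraction argument does not apply to them. Wu and Koutsoukos [2, Theorem 4] state that interval value iteration from zero nevertheless converges monotonically to the optimal interval value function, provided that rewards are non-negative and values are finite.

The difficulty is to show that a *stationary* policy earns at least the $n$th iterate, although that iterate is computed with actions that change from step to step. This note settles the point by taking the largest difference between an iterate and the value of a suitable policy, over all states and steps together. Section 2 gives the definitions and Section 3 the results.

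The theorem cannot be proved exactly as printed, because that statement is false (Section 4). The argument in [2] makes two convergence claims, one for the upper bound and one for the lower bound under an arbitrary fixed action selection. Its last sentence then passes to an iteration in which the selection varies, and this passage fails. We prove both claims with no additional hypothesis. We also prove that the selection given by the limiting upper bound yields the optimal interval. Section 5 shows how to find that selection from the iterates.

Convergence results of this kind have been proved in several ways. The argument in [2] first develops the optimality equations and the minimality of their solutions, using the extremal MDPs of [1], and then asserts the existence of the required stationary policy. The classical method solves the discounted problem, lets the discount factor tend to one, and keeps a policy that occurs infinitely often [3,4]. We use only the last of these steps. Meggendorfer, Weininger and Wienhöft [5] obtain convergence for polytopic uncertainty through a reduction to stochastic games and the theory of such games.

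The closest work is the elementary argument of Chatterjee, de Alfaro and Henzinger [6, Section 4] for concurrent reachability games. We take from it the idea of keeping, at each state, the action that last increased the value there. Their verification makes the states of value zero absorbing, uses end components to show that the policy is proper, and deduces the bound from properness. Convergence of the iteration is quoted from earlier work. Here a single averaging inequality replaces those steps, and convergence is a consequence.

Examining the states where two value functions differ most is also a standard device; see [7] for a recent use in robust MDPs. The simplification here comes from applying it to pairs of a step and a state. Two-stage treatments of lexicographic objectives appear in [1,8]. The comparison with a multiple of a value function, which ends our proof, is familiar from total cost problems [9].

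## 2. Bounded-parameter Markov decision processes

A BMDP $\mathcal M$ has a finite state set $\mathcal Q$, a finite action set $\mathcal A$, a reward vector $R$, and a closed interval for each transition probability. As in [2], rewards are exact. For a state $p$ and an action $\alpha$, the probability vectors that respect the intervals form a nonempty polytope $\Delta(p,\alpha)$. An exact MDP $M\in\mathcal M$ is a choice of one vector from each polytope.

A policy is a map $\pi:\mathcal Q\to\mathcal A$, and $F_{M,\pi}$ denotes its transition matrix in $M$. Inequalities, limits and extrema of vectors are taken state by state. For a stochastic matrix $F$, let

$$V_F=\sum_{t\ge0}F^tR,$$

and write $V_{M,\pi}$ when $F=F_{M,\pi}$. The non-negative models of [2] satisfy the following two assumptions, which are all that we use.

**Assumption 1.** $R\ge0$.

**Assumption 2.** $V_{M,\pi}$ is finite for every $M\in\mathcal M$ and every policy $\pi$.

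The interval value of a policy is

$$\hat V_\pi=[\underline V_\pi,\overline V_\pi]=\Big[\inf_M V_{M,\pi},\ \sup_M V_{M,\pi}\Big].$$

The optimistic order $\le_{\rm opt}$ compares intervals by their upper ends and breaks ties by their lower ends. Accordingly, we define $\hat V_{\rm opt}=[\underline V_{\rm opt},\overline V_{\rm opt}]$ by

$$\overline V_{\rm opt}=\max_\pi\overline V_\pi,\qquad \Pi^*=\{\pi:\overline V_\pi=\overline V_{\rm opt}\},\qquad \underline V_{\rm opt}=\max_{\pi\in\Pi^*}\underline V_\pi. \tag{1}$$

Theorem 2(a) will show that $\Pi^*$ is nonempty. In [2], $\hat V_{\rm opt}$ is the $\le_{\rm opt}$-maximum of the functions $\hat V_\pi$. A policy attaining that maximum lies in $\Pi^*$ and has the greatest lower bound there. Hence (1) agrees with [2] whenever that maximum exists, which is not always the case (Proposition 4(b)).

The upper and lower iteration operators are

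$$\overline{IVI}(V)(p)=R(p)+\max_{\alpha\in\mathcal A}\ \max_{f\in\Delta(p,\alpha)}f\cdot V, \tag{2}$$

$$\underline{IVI}_W(V)(p)=R(p)+\max_{\alpha\in\rho_W(p)}\ \min_{f\in\Delta(p,\alpha)}f\cdot V. \tag{3}$$

Here $W$ is any real vector, and the action selection $\rho_W(p)$ is the set of actions attaining the outer maximum in (2) for $V=W$. We write $\pi\in\rho_W$ if $\pi(p)\in\rho_W(p)$ for all $p$, and we put $\underline V_{{\rm opt},W}=\max_{\pi\in\rho_W}\underline V_\pi$.

## 3. Interval expected total reward for non-negative BMDPs

Two facts about a stochastic matrix $F$ follow from the series defining $V_F$:

$$V_F=R+FV_F, \tag{4}$$

$$X\ge0\ \text{ and }\ R+FX\le X\quad\Longrightarrow\quad V_F\le X. \tag{5}$$

For (5), repeated substitution gives $X\ge\sum_{t<n}F^tR+F^nX\ge\sum_{t<n}F^tR$ for all $n$.

The next lemma is the maximum principle. It bounds $V_F$ from below and asks for at most one inequality per state. Proofs are collected in Appendix A.

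**Lemma 1.** *Let $R\ge0$, let $F$ be a stochastic matrix with $V_F$ finite, and let $0=X^0\le X^1\le\dots\le X^n$ be real vectors. Suppose that*

$$X^k(p)\le R(p)+(FX^{k-1})(p) \tag{6}$$

*whenever $k$ is the last increase at $p$, that is, the largest $k\in\{1,\dots,n\}$ with $X^k(p)>X^{k-1}(p)$. Then $X^n\le V_F$.*

Applying (5) and Lemma 1 to each operator gives the convergence theorem.

**Theorem 2.** *Under Assumptions 1 and 2, let $U^n=\overline{IVI}^{\,n}(0)$ and $L_W^n=\underline{IVI}_W^{\,n}(0)$.*

(a) *$U^n$ increases to $\overline V_{\rm opt}$, and $\overline V_{\rm opt}=V_{N,\tau}$ for some $N\in\mathcal M$ and some policy $\tau$.*

(b) *For every $W$, $L_W^n$ increases to $\underline V_{{\rm opt},W}$.*

(c) *For $W=\overline V_{\rm opt}$, the intervals $[L_W^n,U^n]$ converge point-wise and monotonically to $\hat V_{\rm opt}$. Moreover, $\hat V_{\rm opt}=\hat V_\sigma$ for some policy $\sigma$.*

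The proof shows that the limits in (a) and (b) are fixed points of their operators. By monotonicity, every non-negative fixed point dominates all the iterates. So the optimality equations for non-negative models and the minimality of their solutions [2, Theorem 1 and Lemma 3] follow from Theorem 2 and need not be established first.

## 4. Maximum probability reachability problem

We use the reduction in [2]. Given a destination set $\mathcal T$, add an absorbing state $r$ and send every state of $\mathcal T$ to $r$ with probability one. Give reward 1 on $\mathcal T$ and 0 elsewhere. A path then earns 1 if it visits $\mathcal T$ and 0 otherwise. Thus $V_{M,\pi}$ is the probability of reaching $\mathcal T$, both assumptions hold, and Theorem 2 has the following consequence.

**Corollary 3.** *For every BMDP and destination set, the intervals of Theorem 2(c) converge to the optimal interval probability of reaching that set, in the sense of (1). One stationary policy attains this interval at all states.*

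The printed statement of [2, Theorem 4] concerns the coupled iteration

$$[\underline V^{0},\overline V^{0}]=[0,0],\qquad [\underline V^{n+1},\overline V^{n+1}]=\big[\underline{IVI}_{\overline V^n}(\underline V^n),\ \overline{IVI}(\overline V^n)\big]. \tag{7}$$

Its upper end is $U^n$, so Theorem 2(a) applies to it unchanged. For the lower end we have fixed the selection and defined the optimum by (1). The next result explains both choices.

**Proposition 4.** *There are reachability problems in which*

(a) *some policy is $\le_{\rm opt}$-greatest at all states, but the sequence $\underline V^n$ in (7) does not converge;*

(b) *no policy is $\le_{\rm opt}$-greatest at all states, and (7) does not converge to the state-by-state maximum.*

## 5. Computational complexity

Theorem 2(c) uses the selection determined by $\overline V_{\rm opt}$. This selection can be recovered from the upper iterates by allowing approximate ties. Call $\max_{f\in\Delta(p,\alpha)}f\cdot V$ the *score* of $\alpha$ at $p$ for $V$. Let $\rho^n(p)$ be the set of actions whose score for $U^n$ is within $1/n$ of the best score.

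**Proposition 5.** *Under Assumptions 1 and 2, $U^n$ converges geometrically, and $\rho^n=\rho_{\overline V_{\rm opt}}$ for all sufficiently large $n$.*

One may therefore perform $n$ upper steps and then $n$ lower steps from zero with the selection $\rho^n$. For all large $n$, this produces exactly the $n$th interval of Theorem 2(c).

The rate depends on the model and can be very slow, as is well known [10]. Consider a state $p$ that moves to the destination with probability $2^{-b}$ and otherwise stays in place. Its value is 1, while $U^n(p)\le n2^{-b}$. A model of $O(b)$ bits thus needs at least $2^{b-1}$ steps to reach error $1/2$. The separate claim of a polynomial number of steps [2, Theorem 6] therefore does not hold.

## 6. Conclusions

Convergence of both bounds in a non-negative BMDP follows from two comparisons. A non-negative fixed point bounds policy values from above, and the actions used at the last increases form a stationary policy that earns at least the current iterate. The two limits form the optimal interval when the lower iteration uses the selection of the limiting upper bound. Recomputing exact ties at every step can destroy convergence.

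## Appendix A. Proofs

**Proof of Lemma 1.** Among the pairs $(k,p)$ that maximize $X^k(p)-V_F(p)$, choose one with $k$ smallest. Suppose $k>0$. Then $k$ is the first index at which $X^0(p),\dots,X^n(p)$ reaches its maximum, so it is the last increase at $p$. Subtracting (4) from (6) gives

$$X^k(p)-V_F(p)\le\sum_qF_{p,q}\big(X^{k-1}(q)-V_F(q)\big).$$

By the choice of $k$, the right side is an average of numbers strictly smaller than the left side. This is impossible. Hence $k=0$, and the maximum is $-V_F(p)\le0$. □

**Proof of Theorem 2.** The operators (2) and (3) are monotone and continuous in $V$, and they map $0$ to $R\ge0$. So both sequences are non-decreasing, and a finite limit of either is a fixed point of its operator. Write $U=\lim U^n$ and $L=\lim L_W^n$.

(a) Fix $n$. At each state $p$, take an action $\alpha$ and a vertex of $\Delta(p,\alpha)$ that attain the maxima in (2) at the last increase of $U^0(p),\dots,U^n(p)$. If there is no increase, take any action and vertex. These vertices are the rows of a matrix $F_{M,\pi}$ satisfying (6), so $U^n\le V_{M,\pi}$ by Lemma 1. There are finitely many choices of actions and vertices, so one pair $(N,\tau)$ serves for infinitely many $n$. Thus $U\le V_{N,\tau}<\infty$.

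Conversely, $R+F_{M,\pi}U\le\overline{IVI}(U)=U$ for all $M$ and $\pi$, so $V_{M,\pi}\le U$ by (5). Hence $U=V_{N,\tau}=\overline V_{\rm opt}$.

(b) Fix a default policy $\delta\in\rho_W$. Given $n$, let $\pi(p)$ attain the maximum in (3) at the last increase of $L_W^0(p),\dots,L_W^n(p)$. If there is no increase, let $\pi(p)=\delta(p)$. Since (3) takes the minimum over rows, $F_{M,\pi}$ satisfies (6) for every $M$. So $L_W^n\le\underline V_\pi$ by Lemma 1. One policy $\sigma\in\rho_W$ arises for infinitely many $n$, and thus $L\le\underline V_\sigma<\infty$.

Conversely, given any $\pi\in\rho_W$, choose $M$ so that each row $f$ of $F_{M,\pi}$ minimizes $f\cdot L$. Then $R+F_{M,\pi}L\le\underline{IVI}_W(L)=L$, so $\underline V_\pi\le L$ by (5). Hence $L=\underline V_\sigma=\underline V_{{\rm opt},W}$.

(c) We first check that $\Pi^*\subseteq\rho_U$. By (4) and (a), $V_{M,\pi}\le R+F_{M,\pi}U$. For $\pi\in\Pi^*$, taking the supremum over $M$ gives

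$$\overline{IVI}(U)(p)=U(p)\le R(p)+\max_{f\in\Delta(p,\pi(p))}f\cdot U,$$

so $\pi\in\rho_U$. In particular $\tau\in\rho_U$, and we may apply (b) with $W=U$ and $\delta=\tau$. The resulting policy $\sigma$ satisfies $\underline V_\sigma=L\ge\underline V_{\rm opt}$, and it agrees with $\tau$ wherever $L=0$. It remains to show that $\sigma\in\Pi^*$.

Choose $F=F_{M,\sigma}$ with the rows of $F_{N,\tau}$ where $L=0$, and with rows maximizing $f\cdot U$ elsewhere. Then $U=R+FU$, by (4) at states of the first kind and because $\sigma\in\rho_U$ at the others. Also $V_F\ge\underline V_\sigma=L$.

By (4), the set $\{V_F=0\}$ has zero reward and $F$ never leaves it. On this set $L=0$, so $F_{N,\tau}$ has the same rows as $F$, and therefore $U=V_{N,\tau}=0$ there. As $\mathcal Q$ is finite, $U\le cV_F$ for some constant $c$. Consequently

$$U-V_F=F^n(U-V_F)\le cF^nV_F=c\sum_{t\ge n}F^tR\longrightarrow0 .$$

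Thus $U\le V_F\le\overline V_\sigma$, so $\sigma\in\Pi^*$ and $\hat V_\sigma=[L,U]=\hat V_{\rm opt}$. □

**Proof of Proposition 4.** In both examples the destination $g$ has reward 1 and moves to the absorbing state $r$. All other rewards are zero, and the two actions $\alpha,\beta$ differ only at the state $s$.

(a) Take the following transitions.

| State | Successors and probabilities |
|---|---|
| $s$ | $x$ with probability 1 under $\alpha$; $y$ with probability 1 under $\beta$ |
| $x$ | $x$ with $1/2$; $g$ with $1/2$ |
| $y$ | $z$ with $1/4$; $g$ with $[0,3/4]$; $r$ with $[0,3/4]$ |
| $z$ | $y$ with probability 1 |

The interval value at $s$ is $[1,1]$ under $\alpha$ and $[0,1]$ under $\beta$. No other value depends on the policy, so choosing $\alpha$ is $\le_{\rm opt}$-greatest everywhere. For $n\ge1$, induction in (7) gives

$$\underline V^n(x)=\overline V^n(x)=1-2^{1-n},\qquad \underline V^n(y)=0,\qquad \overline V^n(y)=1-4^{-\lfloor n/2\rfloor}.$$

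For even $n\ge2$ we have $\overline V^n(y)>\overline V^n(x)$. Only $\beta$ is selected, so $\underline V^{n+1}(s)=0$. For odd $n$ the two upper values are equal. Both actions are selected, so $\underline V^{n+1}(s)=1-2^{1-n}$. Hence $\underline V^n(s)$ has the two limit points 0 and 1.

(b) Let $s$ move to $g$ and $r$, each with interval $[0,1]$ under $\alpha$ and each with probability $1/2$ under $\beta$. Let another state $p$ move to $g$ and $s$, each with interval $[0,1]$. The values at $(s,p)$ are

$$\big([0,1],[0,1]\big)\ \text{ under }\alpha,\qquad \big([\tfrac12,\tfrac12],[\tfrac12,1]\big)\ \text{ under }\beta.$$

So $\alpha$ is strictly better at $s$, and $\beta$ is strictly better at $p$. The state-by-state maximum at $p$ is $[\frac12,1]$, whereas (7) gives $\underline V^n(s)=\underline V^n(p)=0$ for all $n$. □

**Proof of Proposition 5.** Let $F=F_{N,\tau}$ be as in Theorem 2(a), so that $U=\overline V_{\rm opt}=V_F$. Induction gives $U^n\ge\sum_{t<n}F^tR$, and hence $0\le U-U^n\le F^nU$. The vectors $F^nU$ decrease from $U$ to zero, so $F^mU\le U/2$ for some $m\ge1$. It follows that

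$$0\le U-U^n\le2^{-\lfloor n/m\rfloor}U.$$

Every score for $U^n$ therefore differs by $o(1/n)$ from the corresponding score for $U$. An action in $\rho_U(p)$ falls short of the best score for $U^n$ by $o(1/n)$. For any other action the shortfall tends to a positive constant. Thus $\rho^n=\rho_U$ for all large $n$. □
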